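# A Short Privacy Proof for Correlation Assisted Private Estimation, with a Corrected Constant

Claude

*Autonomous unpublished manuscript*

**Abstract.** Correlation Assisted Private Estimation (CAPE) lets several sites compute a differentially private average by adding noise that mostly cancels at the aggregator. The existing proof of its privacy theorem inverts a block covariance matrix. We give a proof that needs only two variances: the honest messages split into their sum and their deviations from the mean, and these parts are independent. The argument covers any number of colluding sites and determines the privacy loss exactly. It also shows that the theorem is false with its printed constant whenever there are at least three sites. We therefore prove the theorem with the exact constant, under the original threat model, and recover the printed constant for several weaker observers. Multiplying the noise variance by $5/2$ restores the printed guarantee.

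## I. Introduction

Research groups holding sensitive records, such as brain scans, often want a joint statistic but cannot pool their data. If each of $S$ sites protects its contribution with independent noise, the average has $S$ times the noise variance that a trusted curator would need. Imtiaz et al. [1] address this with CAPE, in which most of each site's noise is a share of zero. Their main result [1, Theorem 1] bounds the privacy risk when the aggregator and fewer than a third of the sites collude.

The proof in [1] computes the covariance of the adversary's observations and inverts it through a Schur complement. We replace that calculation by a change of variables.

**Our Contribution.** The printed theorem cannot be proved as it stands, because its constant $\mu_z$ is too small. Our results are as follows.

- We prove the theorem for the same protocol, adversary and relation between $\epsilon$ and $\delta$, with the exact value of $\mu_z$ (Theorem 1). The proof forms no covariance matrix. It needs neither $\epsilon<1$ nor the one-third bound on collusion.
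- By changing one variance, we obtain the printed constant for the smaller observation analyzed in [1], whenever $3\nmid S$ (Proposition 1).
- We show that the printed guarantee fails for every $S\ge3$, even against an observer who only reads the messages (Proposition 2).

**Related Work.** The only proofs for CAPE that we know are the one in [1] and the same argument in its precursor [2]. Our comments concern these arXiv texts. We have not compared them with the journal version [3], and we know of no earlier correction.

Several later works analyze related protocols. Sabater et al. [4] use pairwise canceling noise and spread a change of input along a spanning tree of honest users. Allouah et al. [5] bound the privacy loss through the spectrum of a graph Laplacian, and their bound has the same two-term shape as our (6). Vithana et al. [6] condition one user's noise on everything else the server knows.

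Closest to our method, Pathegama et al. [7] separate the all-ones direction from its orthogonal complement in order to design noise for pure differential privacy. This splitting is therefore not ours, and the independence of a Gaussian sample's mean and deviations is classical, going back to Helmert and Fisher. The final tail estimate is the usual one for the Gaussian mechanism [8], [9]. What we add is that, in these coordinates, CAPE's broadcast separates from the data-dependent part of the view. No inversion, spectral estimate or graph argument remains.

## II. Data and Privacy Model

**Notation.** Vectors and matrices are bold, $\mathbf 1$ is the all-ones vector, and $\|\cdot\|$ is the Euclidean norm. We write $\phi$ for the standard normal density and $Q$ for its upper tail. For $t>0$,
$$Q(t)\le\int_t^\infty \frac ut\,\phi(u)\,du=\frac{\phi(t)}{t}.$$

**The Decentralized Data Problem.** We use the setting of [1, Theorem 1]. Site $s\in\{1,\dots,S\}$ holds $N/S$ records in $[0,1]$, with mean $a_s$. Two datasets are *neighbors* if they differ in one record at a non-colluding site. Passing to a neighbor changes one $a_s$ by an amount $d$ with $|d|\le S/N$. We call the pair *extreme* if $|d|=S/N$, as happens when a record changes from $0$ to $1$.

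### A. Definitions

Let $\Pr$ and $\Pr'$ be the laws of an observation under two neighbors.

**Definition 1** (Differential Privacy [8]). The observation is $(\epsilon,\delta)$-differentially private (DP) if $\Pr[A]\le e^\epsilon\Pr'[A]+\delta$ for all neighbors and all events $A$.

**Definition 2** (Privacy Loss). The privacy loss is $z=\log(d\Pr/d\Pr')$, regarded as a random variable under $\Pr$.

If $\Pr[|z|>\epsilon]\le\delta$ for all neighbors, then the observation is $(\epsilon,\delta)$-DP, because $\Pr[A\cap\{z\le\epsilon\}]\le e^\epsilon\Pr'[A]$. A fixed invertible transformation of the observation does not change $z$.

## III. Privacy of Correlation Assisted Private Estimation

**Trust/Collusion Model.** All parties follow the protocol. The adversary's *view* consists of every site's message, the aggregator's broadcast and output, and the data and noise of up to $S_C$ colluding sites. We put $S_H=S-S_C$ and call the non-colluding sites *honest*. Like the proof in [1], we treat secure aggregation [10] as an exact real summation that reveals only the sum.

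**Description of the Protocol.** Given $\tau>0$, CAPE runs as follows, with all draws independent.

1. Site $s$ draws $\hat e_s\sim\mathcal N(0,\tau^2)$ and $g_s\sim\mathcal N(0,\tau^2/S)$.
2. The aggregator obtains $\sum_s\hat e_s$ by secure aggregation and broadcasts it.
3. Site $s$ sends
$$\hat a_s=a_s+\hat e_s+g_s-\frac1S\sum_{j=1}^S\hat e_j.\tag{1}$$
4. The aggregator outputs $a_{\rm cape}=\frac1S\sum_s\hat a_s=\frac1S\sum_s(a_s+g_s)$.

**Theorem 1** (Privacy of CAPE). *Suppose that at most $S_C<S$ sites collude, and set*
$$\mu_z=\frac{S^3}{2\tau^2N^2(1+S)}\cdot\frac{2S-S_C}{S-S_C},\qquad \sigma_z^2=2\mu_z.\tag{2}$$
*For every $\epsilon>\mu_z$, the privacy loss of the view satisfies $\Pr[|z|>\epsilon]\le\delta$, where*
$$\delta=2\,\frac{\sigma_z}{\epsilon-\mu_z}\,\phi\!\left(\frac{\epsilon-\mu_z}{\sigma_z}\right).\tag{3}$$
*Hence CAPE is $(\epsilon,\delta)$-DP for each honest site. With exactly $S_C$ colluders and an extreme pair of neighbors, $z\sim\mathcal N(\mu_z,\sigma_z^2)$.*

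**Remark 1.** The case stated in [1] is $S_C=\lceil S/3\rceil-1$ and $\epsilon<1$. The condition $\epsilon>\mu_z$ is implicit there, since (3) is otherwise negative or undefined.

*Proof.* A larger coalition sees more, so we may assume that exactly $S_C$ sites collude. Label the honest sites $1,\dots,S_H$, and let $\mathbf a,\hat{\mathbf a},\hat{\mathbf e},\mathbf g\in\mathbb R^{S_H}$ collect their variables. Put
$$E=\sum_{s\le S_H}\hat e_s,\qquad B=\sum_{s>S_H}\hat e_s.$$
The colluders' data and draws have the same law under both neighbors and are independent of the honest draws. We condition on them, which makes $B$ a constant. The rest of the view is then equivalent to $(\hat{\mathbf a},E)$.

Let $\mathbf P$ subtract from a vector the mean of its entries. This is the orthogonal projection onto the zero-sum hyperplane. By (1),
$$\mathbf r:=\mathbf P\hat{\mathbf a}=\mathbf P\mathbf a+\mathbf P(\hat{\mathbf e}+\mathbf g),\tag{4}$$
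$$T:=\mathbf 1^\top\hat{\mathbf a}-\frac{S_C}{S}E=\mathbf 1^\top\mathbf a+\mathbf 1^\top\mathbf g-\frac{S_H}{S}B.\tag{5}$$
A vector is determined by its deviations and its sum, so $(\hat{\mathbf a},E)\mapsto(\mathbf r,T,E)$ is invertible.

Orthogonal components of a spherical Gaussian are independent. Applying this to $\hat{\mathbf e}$ and to $\mathbf g$ shows that $\mathbf r$, $T$ and $E$ are independent. The law of $E$ does not involve the data, so we may discard it. The vector $\mathbf r$ is a spherical Gaussian on the hyperplane, with variance $\tau^2(1+1/S)$ in each direction, and $T$ is Gaussian with variance $S_H\tau^2/S$.

Changing one $a_s$ by $d$ moves $T$ by $d$, and moves $\mathbf r$ by a vector of squared length $d^2(1-1/S_H)$. Rescale both parts to unit variance. The result is a standard Gaussian vector $\boldsymbol\xi$ plus a mean, and the means under the two neighbors differ by a vector $\mathbf m$ with
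$$\|\mathbf m\|^2=\frac{d^2(1-1/S_H)}{\tau^2(1+1/S)}+\frac{d^2}{\operatorname{Var}T}
=\frac{d^2S\,(S+S_H)}{\tau^2(1+S)\,S_H}\le\sigma_z^2.\tag{6}$$
Equality holds for an extreme pair. The log ratio of the two densities is
$$z=\tfrac12\|\boldsymbol\xi+\mathbf m\|^2-\tfrac12\|\boldsymbol\xi\|^2\sim\mathcal N\!\left(\tfrac12\|\mathbf m\|^2,\ \|\mathbf m\|^2\right).$$
If $\mathbf m=\mathbf 0$, then $z=0$. Otherwise put $t=(\epsilon-\mu_z)/\sigma_z=\epsilon/\sigma_z-\sigma_z/2>0$. Since $z$ has positive mean,
$$\Pr[|z|>\epsilon]\le2Q\!\left(\frac{\epsilon}{\|\mathbf m\|}-\frac{\|\mathbf m\|}{2}\right)\le2Q(t)\le\frac{2\phi(t)}{t}=\delta.\tag{7}$$
This proves the theorem. ∎

### A. Comparison with the Printed Constant

From now on, $S_C=\lceil S/3\rceil-1$. The *printed guarantee* of [1] is (3) with $\mu_z$ and $\sigma_z^2$ replaced by $\mu_{\rm pr}$ and $2\mu_{\rm pr}$, where
$$\mu_{\rm pr}=\frac{S^3}{2\tau^2N^2(1+S)}\cdot\frac{S_H+2+\theta}{S_H},\qquad
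\theta=\frac{9S_C^2}{S(1+S)-3S_C^2}.\tag{8}$$
The exact constant (2) has $S$ in place of $2+\theta$. The discrepancy has two sources.

First, the calculation in [1] uses the *reduced view* $(\hat{\mathbf a},E)$ and treats $B$ as hidden noise, although the colluders know $B$. Second, the covariance of $\hat{\mathbf a}$ in that view is $\frac{\tau^2}{S}\big((1+S)\mathbf I-\mathbf 1\mathbf 1^\top\big)$. Multiplication shows that its inverse is
$$\frac{S}{(1+S)\tau^2}\left(\mathbf I+\frac{1}{S_C+1}\mathbf 1\mathbf 1^\top\right),$$
whereas [1] has $2/S_H$ in place of $1/(S_C+1)$. The two coefficients agree only when $S\equiv2\pmod3$.

**Proposition 1** (Where the Printed Constant Holds). *For every $\epsilon>\mu_{\rm pr}$, the printed guarantee holds for:*

1. *the full view, if $S\le2$;*
2. *the reduced view with exactly $S_H$ honest sites, if $3\nmid S$;*
3. *a single message $\hat a_s$, or the output $a_{\rm cape}$, observed alone, for every $S$.*

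*Proof.* See Appendix A. ∎

**Proposition 2** (Where It Fails). *Fix $S\ge3$, $N$ and $\epsilon\in(0,1)$. For all sufficiently large $\tau$, we have $\epsilon>\mu_{\rm pr}$, and the printed $(\epsilon,\delta)$-DP guarantee is false for:*

1. *the $S$ messages observed together, and hence for the full view;*
2. *the reduced view, if $3\mid S$.*

*Proof.* See Appendix B, which also gives a numerical counterexample. ∎

**Remark 2.** The bound (7) has slack, so a particular printed pair $(\epsilon,\delta)$ may still be valid at moderate $\tau$.

### B. Utility Analysis

The correction costs a bounded factor. Since $S_H>2S/3$,
$$\frac{\mu_z}{\mu_{\rm pr}}=\frac{S+S_H}{S_H+2+\theta}<\frac52.$$
By Theorem 1, running CAPE with $\frac52\tau^2$ in place of $\tau^2$ gives the full view the guarantee that [1] states for $\tau^2$.

The output $a_{\rm cape}$ has noise variance $\tau^2/S^2$. A trusted curator adding this much noise to the pooled mean has worst-case mean privacy loss $\mu_{\rm pool}=S^2/(2\tau^2N^2)$. At equal privacy loss, CAPE's output variance is therefore
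$$\frac{\mu_z}{\mu_{\rm pool}}=\frac{S\,(S+S_H)}{(1+S)\,S_H}<\frac52$$
times the curator's. For independent local noise the factor is $S$.

## IV. Conclusion

The privacy loss of CAPE is the sum of two independent Gaussian losses, one from the total of the honest messages and one from their deviations. This gives a short proof of the privacy theorem for any number of colluding sites. The printed constant must be replaced by (2). With fewer than a third of the sites colluding, the protocol keeps its main advantage: its noise variance stays within a constant factor of the pooled-data variance, however many sites take part.

## Appendix A: Proof of Proposition 1

The estimate (7) uses only an upper bound on $\|\mathbf m\|$. In each case it therefore suffices to show that $\frac12\|\mathbf m\|^2\le\mu_{\rm pr}$ for an extreme pair.

*1)* If $S\le2$, then $S\le2+\theta$, so $\mu_z\le\mu_{\rm pr}$.

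*2)* In the reduced view we do not condition on $B\sim\mathcal N(0,S_C\tau^2)$. By (4) and (5), $B$ enters only $T$. The proof of Theorem 1 thus applies with
$$\operatorname{Var}T=\frac{S_H\tau^2}{S}+\frac{S_H^2S_C\tau^2}{S^2}=\frac{S_H\tau^2}{S^2}\,q_{\rm red},\qquad q_{\rm red}=S(S_C+1)-S_C^2.$$
By the first equality in (6), an extreme pair has $\frac12\|\mathbf m\|^2=\mu(q_{\rm red})$, where
$$\mu(q)=\frac{S^3}{2\tau^2N^2S_H}\left(\frac{S_H-1}{1+S}+\frac Sq\right).$$
Put $q_{\rm pr}=S(1+S)/3-S_C^2>0$. Then $3+\theta=S(1+S)/q_{\rm pr}$, so (8) says that $\mu_{\rm pr}=\mu(q_{\rm pr})$. Moreover,
$$q_{\rm red}-q_{\rm pr}=S\left(\left\lceil\frac S3\right\rceil-\frac{1+S}{3}\right).\tag{9}$$
This is nonnegative exactly when $3\nmid S$. Since $\mu(q)$ is strictly decreasing, the claim follows.

*3)* Each of $\hat a_s$ and $Sa_{\rm cape}$ is a scalar Gaussian of variance $\tau^2$ whose mean moves by at most $S/N$. Hence $\frac12\|\mathbf m\|^2\le\mu_{\rm pool}$, and
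$$\frac{\mu_{\rm pr}}{\mu_{\rm pool}}\ge\frac{S}{1+S}\left(1+\frac2{S_H}\right)\ge\frac{S+2}{S+1}>1.$$
∎

## Appendix B: Proof of Proposition 2

Fix an extreme pair. We first check that in both cases $z\sim\mathcal N(\mu,2\mu)$, where $\rho=\mu_{\rm pr}/\mu$ is less than $1$ and does not depend on $\tau$. For the reduced view with $3\mid S$, this follows from (9).

For the messages alone, apply the proof of Theorem 1 with an empty coalition. Then $(\mathbf r,T)$ is an invertible function of the $S$ messages, so
$$\mu=\frac{S^3}{\tau^2N^2(1+S)},\qquad \rho=\frac{S_H+2+\theta}{2S_H},$$
with $S_H$ and $\theta$ as in (8). For $S=3$ we get $\rho=5/6$, and for $S=4$ we get $\rho=47/51$. For $S\ge5$ we have $S_H\ge4$, while $S_C<S/3$ gives $\theta<3/2$. Again $\rho<1$.

Now let $\sigma^2=2\mu$, and take $\tau$ large enough that $t=(\epsilon-\mu)/\sigma>0$. In particular, $\epsilon>\mu_{\rm pr}$. Consider the event
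$$A=\{\epsilon+\sigma/4\le z\le\epsilon+\sigma/2\}.$$
It satisfies $\Pr[A]\ge\frac14\phi(t+\frac12)$ and $\Pr'[A]\le e^{-\epsilon-\sigma/4}\Pr[A]$. By Definition 1, every valid $\delta$ obeys
$$\delta\ge L:=\tfrac14\left(1-e^{-\sigma/4}\right)\phi\!\left(t+\tfrac12\right).\tag{10}$$
The printed value is $\delta_{\rm pr}=2\phi(t_{\rm pr})/t_{\rm pr}$, where $t_{\rm pr}=(\epsilon-\rho\mu)/(\sqrt\rho\,\sigma)$. As $\tau\to\infty$, we have $\sigma\to0$ and
$$\sigma^2\log L\to-\frac{\epsilon^2}{2},\qquad \sigma^2\log\delta_{\rm pr}\to-\frac{\epsilon^2}{2\rho}.$$
Since $\rho<1$, we get $\delta_{\rm pr}<L$ for all sufficiently large $\tau$, so the printed guarantee fails. ∎

**A Numerical Counterexample.** Take the full view with $S=10$, $S_C=3$ and $\epsilon=1/2$, and choose $\tau$ so that $\sigma_z=0.1$ in (2). Then $\mu_{\rm pr}/\mu_z=828/1411$, $t=4.95$ and $t_{\rm pr}\approx6.489$. The printed guarantee has $\delta_{\rm pr}<9\times10^{-11}$, whereas (10) requires $\delta>8\times10^{-10}$.
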